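\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\TMEC}{\textsc{TMEC}}
\newcommand{\TMNC}{\textsc{TMNC}}
\newcommand{\FPTW}{\mathrm{FPT}=\mathrm{W}[1]}

\title{Lower Bounds for Threshold Minimum Cut:\\
General, Nearly Symmetric, and Nearly Planar Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Threshold minimum edge cut (\TMEC) asks for the cheapest cut that separates at
least $k$ terminals from a root, and \TMNC{} is its vertex-deletion version.
Duan approximates \TMEC{} within $O(\log n)$ on general graphs and within $2$
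on planar graphs. We prove three lower bounds. First, assuming the recently
announced constant-factor hardness of uniform sparsest cut, general \TMEC{} has
no constant-factor approximation unless $\mathrm P=\mathrm{NP}$, even if the
quota may be missed by a constant factor. Second, and mainly, fix any
$\varepsilon>0$ and let the cost of an edge depend, by a factor of at most
$1+\varepsilon$, on which endpoint stays with the root. The planar algorithm
still gives ratio $2+2\varepsilon$, but ratio $1$ is out of reach. With costs of
$O(\log^2 n)$ bits, the planar problem has no polynomial-time exact algorithm
unless $\FPTW$, and none with running time $n^{o(\sqrt{\log n})}$ under the
Exponential Time Hypothesis. Third, the same bounds hold for symmetric,
polynomially bounded costs on graphs that become planar after deleting at most
$\log_2 n$ edges. There, neither \TMEC{} nor \TMNC{} has an FPTAS unless
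$\FPTW$. We do not decide the case that is both exactly symmetric and exactly
planar.
\end{abstract}

\section{Introduction}

A cheapest cut between a root and one given terminal can be found by a flow
computation. A quota changes the problem, because the algorithm must now also
choose which terminals to cut off. Duan~\cite{Duan} studies this choice in an
undirected graph with a root $s$, a terminal set $T$, and a quota $k$. His
algorithms have ratio $O(\log n)$ for edge cuts in general graphs, ratio $2$ for
edge cuts in planar graphs, and ratio $2\Delta$ for node cuts in planar graphs
whose deletable vertices have degree at most $\Delta$. That paper contains no
lower bounds.

Here we ask how far such guarantees can be pushed. On general graphs the
question is whether the ratio can be made constant. On planar graphs it is
whether one needs to approximate at all.

In the applications named in~\cite{Duan}, costs often have a direction. Attack
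graphs are directed, and segmentation methods charge differently for the two
orientations of a boundary~\cite{BF}. We call an instance
\emph{$(1+\varepsilon)$-skew} if the two costs of every edge are within a factor
$1+\varepsilon$ of each other. Approximation algorithms barely notice a small
skew. Replacing both costs by the smaller one turns the planar algorithm
of~\cite{Duan} into a $(2+2\varepsilon)$-approximation. We show that an
arbitrarily small skew already rules out an efficient exact algorithm, under
standard assumptions.

\paragraph{Our results.}
Write $q=|T|-k$ for the number of terminals that may stay with the root, and ETH
for the Exponential Time Hypothesis.
\begin{enumerate}[leftmargin=*]
\item Assume the sparsest-cut theorem of~\cite{OpenAI} and
$\mathrm P\ne\mathrm{NP}$. Then \TMEC{} on general graphs has no constant-factor
approximation, even when only a constant fraction of the quota must be met. The
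same holds for \TMNC{} with $\Delta=2$ (Theorem~\ref{thm:general}).
\item For every fixed $\varepsilon>0$, the $(1+\varepsilon)$-skew problem on
planar graphs is W[1]-hard with parameter $q$. Under ETH it cannot be solved in
time $n^{o(\sqrt{\log n})}$. There is one root, every terminal counts once, and
the costs are integers of $O(\log^2 n)$ bits (Theorem~\ref{thm:skew}). This is
our main result.
\item Both conclusions of item 2 hold for ordinary \TMEC, and for \TMNC{} with
$\Delta=2$, on graphs that become planar after deleting at most $\log_2 n$ edges
at the root. The finite costs are polynomially bounded, so these instances have
no FPTAS unless $\FPTW$ (Theorem~\ref{thm:near}).
\end{enumerate}

Items 2 and 3 do not depend on~\cite{OpenAI}. Their proofs use the single quota
to force $\Theta(\log n)$ separate choices, which then interact through planar
grids. The main difficulty is that a planar instance has only one root. Every
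grid must be held on the root side through a passage whose position is itself
one of the unknown choices. A binary tree with slightly skew costs does this. No
gadget with symmetric costs can replace that tree, so our method does not reach
undirected planar graphs themselves.

\section{Related Work}

Duan, Jafarian, Al-Shaer, and Xu~\cite{DJAX} prove that \TMEC{} is NP-complete
on general graphs by joining a root to all vertices of a bisection instance.
They also exclude a PTAS for \TMNC{} unless NP has randomized subexponential
algorithms. Cuts with a bounded source side are studied by Hayrapetyan, Kempe,
P\'al, and Svitkina~\cite{HKPS}. Parameterized hardness for cutting off few
vertices in general graphs appears in~\cite{FGK}.

Raghavendra, Steurer, and Tulsiani~\cite{RST} derive arbitrary constant gaps for
balanced cuts from the Small-Set Expansion Hypothesis. A recent
preprint~\cite{OpenAI} proves NP-hardness of every constant factor for uniform
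sparsest cut. Our first result is a short reduction from that theorem. It
combines the root edges of~\cite{DJAX} with Cartesian powers, whose use for cut
problems is known; see Sachdeva and Tulsiani~\cite{ST}.

The planar algorithm of~\cite{Duan} rests on the balanced-cut algorithm of Garg,
Saran, and Vazirani~\cite{GSV}. Earlier hardness results for planar separators
use weighted vertices~\cite{PP,Fukuyama}. With terminal weights written in
binary, threshold cut contains knapsack already on a star. We know of no earlier
superpolynomial lower bound for planar threshold cut with unweighted terminals,
whether the costs are symmetric or not.

Our planar reduction borrows two standard tools. Its starting point is Marx's
grid encoding of clique~\cite{Marx}. Lemma~\ref{lem:flow} is an undirected form
of Picard's representation of closure problems by cuts~\cite{Picard}.

\section{Preliminaries}

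We describe a cut of $G=(V,E)$ by its \emph{root side} $R\ni s$, and write
$n=|V|$. An edge $uv$ has two nonnegative costs $c(u,v)$ and $c(v,u)$, and
\[
\cost(R)=\sum_{uv\in E:\ u\in R,\ v\notin R}c(u,v).
\]
An edge is \emph{symmetric} if its two costs agree. The bracket $[\,\cdot\,]$ is
$1$ if the statement inside it holds and $0$ otherwise.

\begin{definition}[Threshold minimum edge cut]
Given $G$, $c$, $s$, terminals $T\subseteq V\setminus\{s\}$, and
$1\le k\le|T|$, find
\[
\OPT=\min\{\cost(R): s\in R,\ |T\setminus R|\ge k\}.
\]
The instance is $(1+\varepsilon)$-skew if $c(u,v)\le(1+\varepsilon)c(v,u)$ for
both orientations of every edge. \TMEC{} is the case $\varepsilon=0$.
\end{definition}

\begin{definition}[Threshold minimum node cut]
In \TMNC{} the costs lie on vertices. They may be infinite, and they are
infinite on $T\cup\{s\}$. The task is to delete a cheapest vertex set that
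separates at least $k$ terminals from $s$. We write $\Delta$ for the largest
degree of a vertex of finite cost.
\end{definition}

\paragraph{From edges to nodes.}
Subdivide each edge of a \TMEC{} instance by a vertex of the same cost, and give
the old vertices infinite cost. Deleting a new vertex is the same as deleting
its edge. We obtain an equivalent \TMNC{} instance with $\Delta=2$.

\paragraph{Weights.}
It is convenient to give vertices nonnegative integer weights $w(v)$, with
$w(s)=0$, and to require $w(R)\le q$. To remove the weights, attach $w(v)$
pendant terminals to each $v$ and set $k=|T|-q$. Make each new edge symmetric
and more expensive than all old edges together. The set $R=\{s\}$ is feasible
and cuts no new edge, so no optimal solution cuts one. The optimum, planarity,
and skew are therefore preserved.

\paragraph{Source problems.}
In \emph{multicolored clique} we are given a graph with vertex classes
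$V_1,\dots,V_\kappa$ and seek a clique with one vertex in each class. This
problem is W[1]-hard with parameter $\kappa$. Under ETH, $3$-coloring of
$\nu$-vertex graphs has no $2^{o(\nu)}$-time algorithm. Both facts are
in~\cite[Chapters 13 and 14]{Book}.

\section{General-Graph Threshold Minimum Cut}

This section transfers a gap for uniform sparsest cut to \TMEC. A sparse cut may
contain half of the vertices, and then a threshold algorithm could simply cut
off everything. A Cartesian power removes this option by making the planted set
small.

\subsection{Uniform Sparsest Cut}

For an undirected graph $H$ with edge costs $c$ and vertex set $U$, let
\[
\Phi(H)=\min_{\emptyset\ne S\subsetneq U}
\frac{c(\delta_H(S))}{|S|\,|U\setminus S|},
\]
where $\delta_H(S)$ is the set of edges with exactly one end in $S$. The next
statement is the main theorem of the preprint~\cite{OpenAI}. We have not checked
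its proof, and we list it as an assumption where we use it.

\begin{theorem}[Sparsest-cut gap~\cite{OpenAI}]\label{thm:usc}
For every constant $C>1$, a polynomial-time reduction maps a 3CNF formula to a
graph $H$ with nonnegative rational costs and a rational $\theta>0$. If the
formula is satisfiable, then $\Phi(H)\le\theta$. Otherwise $\Phi(H)>C\theta$.
\end{theorem}

\subsection{The Reduction}

Fix $\alpha\ge1$, and put
\[
\nu=|U|,\qquad \tau=\lceil\log_2(4\alpha)\rceil,\qquad \lambda=\tau\nu\theta .
\]
A \emph{line} of $U^\tau$ is obtained by fixing all coordinates but one. Place a
copy of $H$ on every line. Join a new root $s$ to every point of $U^\tau$ by an
edge of cost $\lambda$. Call the resulting graph $G$, and let $T=U^\tau$.

\begin{lemma}[Power instance]\label{lem:power}
The following statements hold, where $\sigma$ ranges over the integers in
$[1,\nu/2]$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
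\item If $\Phi(H)\le\theta$, then there are $\sigma$ and $X\subseteq T$ with
$|X|=\sigma^\tau$ and $c(\delta_G(X))\le2\lambda\sigma^\tau$.
\item If there are $\sigma$ and $X\subseteq T$ with $|X|\ge\sigma^\tau/\alpha$
and $c(\delta_G(X))\le2\alpha\lambda\sigma^\tau$, then
$\Phi(H)\le4\alpha^2\tau\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $S$ be the smaller side of a sparsest cut. Put $\sigma=|S|$ and
$X=S^\tau$. The root edges of $X$ cost $\lambda\sigma^\tau$. Its other boundary
edges cost
\[
\tau\sigma^{\tau-1}c(\delta_H(S))
\le\tau\sigma^{\tau}\nu\theta=\lambda\sigma^\tau .
\]

For (ii), the root edges alone show that
$|X|\le2\alpha(\nu/2)^\tau\le\nu^\tau/2$. The Efron--Stein
inequality~\cite[Theorem 3.1]{BLM} bounds the variance of a function of
independent coordinates by the sum of its expected variances in the single
coordinates. For the indicator of $X$ it gives
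\[
\sum_{\text{lines }L}|L\cap X|\,|L\setminus X|
\ge\nu|X|\Bigl(1-\frac{|X|}{\nu^\tau}\Bigr)\ge\frac{\nu|X|}2 .
\]
The edges cut on a line $L$ cost at least $\Phi(H)|L\cap X|\,|L\setminus X|$,
and different lines share no edge. Hence
\[
\Phi(H)\,\frac{\nu|X|}2\le2\alpha\lambda\sigma^\tau\le2\alpha^2\lambda|X|,
\]
which gives the claim.
\end{proof}

\begin{theorem}[General graphs]\label{thm:general}
Assume Theorem~\ref{thm:usc} and $\mathrm P\ne\mathrm{NP}$, and let $\alpha\ge1$
be a constant. No polynomial-time algorithm for \TMEC{} always cuts off at least
$k/\alpha$ terminals at cost at most $\alpha\OPT$. The same holds for \TMNC{}
with $\Delta=2$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:usc} with $C=4\alpha^2\tau$ and build $G$, which has
polynomial size. Run the supposed algorithm with $k=\sigma^\tau$ for every
$\sigma$. By Lemma~\ref{lem:power}, some run has cost at most
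$2\alpha\lambda\sigma^\tau$ if and only if the formula is satisfiable.
Subdividing the edges gives the statement for \TMNC.
\end{proof}

\section{Planar Threshold Minimum Cut}

We now prove the two exact lower bounds. We first show that a circulation
problem on planar graphs is hard and rewrite it as a quadratic minimization. We
then realize the quadratic function by a planar cut. The two theorems differ
only in how certain vertices, called hubs, are kept on the root side.

\subsection{List Circulations}

An instance of \emph{list circulation} is an oriented, connected, simple, cubic
plane graph $\Gamma$ with $\mu$ edges. Every edge has a list of $N$ integers,
with repetitions allowed. Here $N\ge2$ is a power of two, and the entries have
absolute value at most $K=N^3$. The question is whether one entry can be picked
from each list so that the net outflow of every vertex is zero. Reversing an
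edge and negating its list gives an equivalent instance.

\begin{lemma}[Hardness of list circulation]\label{lem:list}
List circulation is W[1]-hard with parameter $\mu$. Under ETH it cannot be
solved in time $2^{o((\mu+\log N)^{3/2})}$.
\end{lemma}

\begin{proof}
Take a multicolored clique instance with $\kappa\ge2$ classes of size at most
$D$, where $D\ge2$. A \emph{label} of the point $(i,j)$ of the
$\kappa\times\kappa$ grid is a pair in $V_i\times V_j$ whose entries are equal
if $i=j$ and adjacent if $i\ne j$. Labels of $(i,j)$ and $(i,j+1)$ are
compatible if their first entries agree. Labels of $(i,j)$ and $(i+1,j)$ are
compatible if their second entries agree. A compatible labeling of the whole
grid exists exactly when the clique does.

Extend the grid to a simple plane triangulation on the same vertices. On the new
edges, declare all pairs of labels compatible. Number the labels of each point
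by integers in $[0,D^2)$, and compute a proper coloring $\chi$ of the
triangulation with colors $0,\dots,5$.

Let $\Gamma$ be the dual graph. For an edge traversed from $u$ to $v$, orient
the dual edge from the right face to the left face. Its list contains
\[
z_vD^{2\chi(v)}-z_uD^{2\chi(u)}
\]
for every compatible pair of labels $(z_u,z_v)$. Exchanging $u$ and $v$ reverses
the dual edge and negates its list. If a list is empty, there is no clique.
Otherwise repeat entries until every list has length $N$, where $N$ is the power
of two with $D^4\le N<2D^4$. All entries have absolute value less than
$D^{12}\le K$.

Suppose that one pair is picked on every edge. The net outflow of a triangular
face is a sum of three terms $(z_v-z'_v)D^{2\chi(v)}$, one for each of its
vertices $v$. Here $z_v$ and $z'_v$ are the labels that $v$ receives from the
two sides of the face that contain it. The three colors are distinct and
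$|z_v-z'_v|<D^2$, so the sum vanishes exactly when $z_v=z'_v$ at all three
vertices. Consecutive edges around a vertex share a face. Hence a circulation
exists exactly when a compatible labeling does. Since $\mu=3\kappa^2-6$, this
proves W[1]-hardness.

For the second claim, take a $3$-coloring instance with $\nu$ vertices. Split
them into $\kappa=\lceil\nu^{1/3}\rceil$ groups of size at most
$\lceil\nu/\kappa\rceil$. Let $V_i$ consist of the proper colorings of group
$i$, and join two colorings of different groups if their union is proper. With
$D=3^{\lceil\nu/\kappa\rceil}$, the reduction above takes time
$2^{O(\nu^{2/3})}$ and gives $\mu+\log N=\Theta(\nu^{2/3})$. An algorithm with
the stated running time would therefore decide $3$-colorability in time
$2^{o(\nu)}$.
\end{proof}

Fix an instance of list circulation, and call the vertices of $\Gamma$
\emph{hubs}. Choose a hub $s$ and order the hubs by breadth-first search from
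$s$. Orient each edge from its earlier end to its later end. Every hub other
than $s$ then has an incoming edge.

Replace each edge $e$ by three parallel edges $e^1,e^2,e^3$, in clockwise order
at the tail. We call the new edges \emph{ports}, and we call $e^2$ a
\emph{feeder}. The ports $e^1$ and $e^3$ receive the list of $e$, and $e^2$
receives the negated list. There are $m=3\mu$ ports. Number them $1,\dots,m$ so
that ports with earlier tails come first.

Sort the list of each port $p$ as $x_p(1)\le\dots\le x_p(N)$. A
\emph{selection} $a$ picks an index $a_p$ for every port. For a given selection,
write $x_p=x_p(a_p)$. Let $y_{h,p}$ equal $x_p$ if $h$ is the tail of $p$, and
$-x_p$ if $h$ is its head.

A \emph{corner} is a triple $(h,p,p')$ such that $p'$ immediately follows $p$
clockwise around $h$, and neither port is a feeder with head $h$. The corner is
\emph{outer} if $p$ and $p'$ come from different edges of $\Gamma$. Every hub
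has three outer corners. Put $W=6K^2|V(\Gamma)|+1$ and
\[
Q(a)=W\sum_{e}\bigl((x_{e^1}+x_{e^2})^2+(x_{e^2}+x_{e^3})^2\bigr)
+\sum_h\Bigl(\sum_{e\ni h}x_{e^1}^2
+2\sum_{(h,p,p')\text{ outer}}y_{h,p}\,y_{h,p'}\Bigr).
\]

\begin{lemma}[Quadratic form]\label{lem:Q}
A circulation exists if and only if $Q(a)\le0$ for some selection $a$. Moreover,
\begin{equation}\label{eq:Q}
Q(a)=\sum_{\gamma=(h,p,p')}2W_\gamma\,y_{h,p}\,y_{h,p'}+\sum_p f_p(a_p),
\end{equation}
where $\gamma$ ranges over the corners, $W_\gamma\in\{1,W\}$, and the $f_p$ are
integer-valued.
\end{lemma}

\begin{proof}
The term of each hub is at least $-6K^2$. Thus $Q(a)>0$ unless
$x_{e^1}=-x_{e^2}=x_{e^3}$ for every $e$. If these equalities hold, the term of
$h$ is the square of its net outflow, because its three edges are pairwise
consecutive. This proves the first claim. For the second, expand the squares.
The products $x_{e^1}x_{e^2}$ and $x_{e^2}x_{e^3}$ belong to the two corners
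between these ports at the tail of $e$.
\end{proof}

\subsection{Two Gadgets}

The first gadget realizes arbitrary vertex rewards with symmetric costs and only
pendant additions. Let $A$ be an acyclic digraph in which every vertex is
reachable from a vertex $h$. An arc $(u,v)$ is \emph{bad} for a set $R$ if
$v\in R$ and $u\notin R$.

\begin{lemma}[Rewards]\label{lem:flow}
Let $\beta$ assign an integer to every vertex $v\ne h$ of $A$, and let
$\Lambda\ge1$ be an integer. Put
\[
B=\Lambda|E(A)|+\sum_{v\ne h}\max\{\beta(v),0\}.
\]
Attach a pendant vertex, called a sink, to every $v\ne h$. One can compute
symmetric nonnegative integer costs, each at most $B+\max_v|\beta(v)|$, such
that every set $R$ without sinks satisfies
\[
\cost(R)=B\,[h\in R]-\sum_{v\in R\setminus\{h\}}\beta(v)+\pi(R).
\]
Here $\pi(R)=0$ if no arc is bad, and $\pi(R)\ge2\Lambda$ otherwise.
\end{lemma}

\begin{proof}
For every arc, send $\Lambda$ units of flow along a path from $h$ that ends with
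this arc. For every $v\ne h$, send $\max\{\beta(v),0\}$ further units from $h$
to $v$. The resulting flow $g$ has total value $B$ and is at least $\Lambda$ on
every arc. The net inflow $d(v)$ of a vertex $v\ne h$ satisfies
$\beta(v)\le d(v)\le B$. Give each arc, viewed as an undirected edge, the cost
$g$. Give the pendant edge at $v$ the cost $d(v)-\beta(v)$.

Let $g^+$ and $g^-$ be the flow leaving and entering $R$. Then
\[
g^+-g^-=B\,[h\in R]-\sum_{v\in R\setminus\{h\}}d(v).
\]
The cut edges of $A$ cost $(g^+-g^-)+2g^-$. Adding the pendant edges gives the
formula with $\pi(R)=2g^-$. The arcs entering $R$ are exactly the bad arcs.
\end{proof}

The second gadget makes any one of $N$ vertices pull a hub to the root side. It
is the only place where we use skew costs.

\begin{lemma}[Feeder tree]\label{lem:tree}
Let $r,F\ge1$ be integers and let $N=2^\ell$. The complete binary tree with root
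$h$ and $N$ leaves has $(1+1/r)$-skew integer costs with the following property.
Put $\Psi=F((r+1)^\ell-1)$. If $R$ contains exactly one leaf, then
\[
\cost(R)\ge\Psi+F\,[h\notin R].
\]
If $R$ is the path from $h$ to a leaf, then $\cost(R)=\Psi$.
\end{lemma}

\begin{proof}
For a vertex $v$ at depth $d\ge1$ with parent $u$, set
\[
c(u,v)=c_d:=rF(r+1)^{d-1},\qquad c(v,u)=F(r+1)^d=c_1+\dots+c_d+F .
\]
The ratio of the two costs is $1+1/r$. A path from $h$ to a leaf cuts one edge
at each depth, and so costs $c_1+\dots+c_\ell=\Psi$.

Now let $R$ contain exactly one leaf $v_\ell$, and let $h=v_0,\dots,v_\ell$ be
the path to it. Choose the least $d$ such that $v_d,\dots,v_\ell\in R$. For each
$j>d$, the vertex $v_{j-1}$ is in $R$, while the leaves below its other child
are not. That branch therefore contains a cut edge of cost at least $c_j$. These
branches are edge-disjoint. If $d=0$, they cost at least $\Psi$ in total. If
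$d\ge1$, which is the case whenever $h\notin R$, the edge $v_{d-1}v_d$ adds
$c_1+\dots+c_d+F$. The total is then at least $\Psi+F$.
\end{proof}

Some skew is necessary here, whatever graph replaces the tree. Symmetric cut
functions satisfy
\[
\cost(R_1\setminus R_2)+\cost(R_2\setminus R_1)\le\cost(R_1)+\cost(R_2).
\]
Suppose that $R_1$ and $R_2$ both cost $\Psi$, both contain $h$, and contain
different single leaves. Then one of the two differences costs at most $\Psi$,
contains one leaf, and omits $h$.

\subsection{The Common Construction}

For every port $p$, create a \emph{row} of vertices $t_{p,1},\dots,t_{p,N}$.
Keeping $t_{p,i}$ on the root side will mean that $a_p=i$. Around each hub $h$
we build an acyclic digraph $A_h$ from two kinds of pieces.

\paragraph{Triangles.}
Let $p$ be a port at $h$ that is not a feeder with head $h$. Its triangle at $h$
has the vertices
\[
(i,j),\qquad 0\le i,j\le N,\quad i+j\le N+1,
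\]
where $(0,0)$ is $h$. The vertices $(i,0)$ with $i\ge1$ form the \emph{front
spoke}, and the vertices $(0,j)$ with $j\ge1$ form the \emph{back spoke}. For
$1\le i\le N$, the vertex $(i,N+1-i)$ is $t_{p,i}$ if $h$ is the tail of $p$,
and $t_{p,N+1-i}$ if $h$ is its head. Let $Y_{h,p}(i)$ be the value of $y_{h,p}$
when this vertex is selected. It equals $x_p(i)$ at the tail and $-x_p(N+1-i)$
at the head. In both cases $Y_{h,p}$ is nondecreasing.

\paragraph{Squares.}
A corner $(h,p,p')$ has a square with vertices $(i,j)$ for $0\le i,j\le N$. Its
origin is $h$. Its two axes are the front spoke of $p$, formed by the vertices
$(i,0)$, and the back spoke of $p'$, formed by the vertices $(0,j)$.

\medskip
In every piece, add the arcs from $(i,j)$ to $(i+1,j)$ and to $(i,j+1)$ whenever
both ends exist. Arcs along a shared spoke are taken once. The digraph $A_h$ is
the union of the pieces at $h$. It has $O(N^2)$ arcs, and all its vertices are
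reachable from $h$. Different digraphs $A_h$ share row vertices but no arcs.

\paragraph{Planarity.}
Replace each hub by a small disc. Draw each triangle as a sector of the disc
pointing along its port, so that its back spoke, its row, and its front spoke
appear in this clockwise order. Draw each square in the sector between its two
triangles. The sector of an incoming feeder remains empty. It has room for a
binary tree whose root is $h$ and whose leaves are the row of that feeder.

A row appears clockwise as $t_{p,1},\dots,t_{p,N}$ around the tail of $p$, and
in the opposite order around its head. These are the orders in which $N$
parallel edges would meet the two discs. The two copies of each row can
therefore be identified along the port without crossings. Thus the union of the
$A_h$ is planar, and it stays planar when the feeder trees and pendant vertices
are added.

\paragraph{Base rewards.}
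We give every vertex an integer reward $b$. For a corner $\gamma=(h,p,p')$, put
\[
Y(i)=Y_{h,p}(i),\qquad Z(j)=-Y_{h,p'}(N+1-j),\qquad Y(0)=Z(0)=-K .
\]
Both sequences are nondecreasing. For $i,j\ge1$, the vertex $(i,j)$ of the
square of $\gamma$ receives the nonnegative reward
\[
2W_\gamma\,\bigl(Y(i)-Y(i-1)\bigr)\bigl(Z(j)-Z(j-1)\bigr).
\]
Let $M$ be one more than the sum of all these rewards. Every spoke vertex
receives $-M$. The row vertex $t_{p,i}$ receives a number $u_p(i)$ chosen below.
All other vertices receive $0$.

For a selection $a$, define a set $R_a$ as follows. In each triangle, take the
rectangle spanned by the hub and the selected row vertex. This takes a prefix of
each spoke. In each square, take the rectangle spanned by its two spoke
prefixes. The set $R_a$ contains every hub and has no bad arc. Its row vertices
are exactly the $t_{p,a_p}$.

\begin{lemma}[Value of a selection]\label{lem:value}
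One can compute integers $u_p(i)$, polynomially bounded in $m$ and $N$, such
that the following holds for every selection $a$. We have $b(R_a)=-Q(a)$. If $R$
has no bad arc and has the same row vertices as $R_a$, then $b(R)\le-Q(a)$.
\end{lemma}

\begin{proof}
In the square of $\gamma=(h,p,p')$, the rewards of $R_a$ telescope to
\[
2W_\gamma(K+y_{h,p})(K-y_{h,p'})
=-2W_\gamma\,y_{h,p}\,y_{h,p'}+2W_\gamma K(y_{h,p}-y_{h,p'}+K).
\]
Each triangle contributes exactly $N+1$ spoke vertices, whatever the selection.
Compare this with~\eqref{eq:Q}. In the sum of $Q(a)$, the square rewards, and
the spoke rewards, all products cancel. Each remaining term is polynomially
bounded and depends on at most one $a_p$. Choose the $u_p$ to cancel these
terms. Then $b(R_a)=-Q(a)$.

A set $R$ without bad arcs contains all ancestors of its vertices. Hence it
contains the spoke prefixes of $R_a$. If it contains another spoke vertex, it
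loses $M$, which exceeds all square rewards together. Otherwise its vertices in
each square lie in the rectangle of $R_a$, where all square rewards are
nonnegative. In both cases $b(R)\le b(R_a)$.
\end{proof}

\paragraph{Costs and weights.}
Let $\Lambda=1+\sum_v|b(v)|$. Thus $b(R)<\Lambda$ for every $R$, and $\Lambda$
is polynomial in $m$ and $N$. Each port will receive a positive integer
\emph{price} $P_p$. Apply Lemma~\ref{lem:flow} to each $A_h$, with this
$\Lambda$ and the following rewards $\beta$. A row vertex $t_{p,i}$ has reward
$b(t_{p,i})+P_p$ in the digraph of the tail of $p$, and reward $0$ in the
digraph of its head. Every other vertex has its base reward. Let $B_h$ be the
resulting value of $B$. Of the prices, it involves only those of ports with
tail $h$.

Give the vertices in row $p$ weight $2^{m-p}$, the sinks weight $2^m$, and all
other vertices weight $0$. Set
\[
q=2^m-1 .
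\]
A feasible set $R$ contains no sink, and every $R_a$ has weight exactly $q$. Let
$n_p$ be the number of vertices of row $p$ in $R$. By Lemma~\ref{lem:flow}, the
edges built so far contribute
\begin{equation}\label{eq:cost}
\sum_hB_h\,[h\in R]-\sum_pP_p\,n_p-b(R)+\pi(R)
\end{equation}
to the cost of a feasible $R$. Here $\pi(R)=0$ if no arc is bad, and
$\pi(R)\ge2\Lambda$ otherwise.

Both constructions below add $O(mN)$ vertices or fewer. After the weights are
replaced by pendant terminals, the number of vertices satisfies
\begin{equation}\label{eq:size}
\max\{2^m,N\}\le n\le O(m2^mN^2).
\end{equation}

\subsection{Planar Graphs with Arbitrarily Small Skew}

\begin{theorem}[Planar graphs]\label{thm:skew}
Fix $\varepsilon>0$. Consider threshold minimum edge cut on planar graphs with
$(1+\varepsilon)$-skew integer costs of $O(\log^2n)$ bits. This problem is
W[1]-hard with parameter $q=|T|-k$. In particular, it has no polynomial-time
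exact algorithm unless $\FPTW$. Under ETH it has no exact algorithm with running
time $n^{o(\sqrt{\log n})}$.
\end{theorem}

\begin{proof}
Let $r=\lceil1/\varepsilon\rceil$. We define the prices in the order
$p=m,m-1,\dots,1$.

Suppose that $p$ is a feeder with head $h$. All ports with tail $h$ come after
$p$, so $B_h$ is already defined. Put $F_p=B_h+\Lambda$. Add the tree of
Lemma~\ref{lem:tree} with $F=F_p$, with root $h$, and with row $p$ as its
leaves. Let $\Psi_p$ be its value of $\Psi$. If $p$ is not a feeder, put
$F_p=\Psi_p=0$. In both cases set
\[
P_p=\Lambda+\sum_{p'\ge p}(F_{p'}+\Psi_{p'})+N\sum_{p'>p}P_{p'} .
\]
The graph is planar and $(1+\varepsilon)$-skew. We claim that a circulation
exists if and only if $\OPT\le C$, where
\[
C=\sum_hB_h+\sum_p(\Psi_p-P_p).
\]

Suppose first that $Q(a)\le0$. Extend $R_a$ by the path from the hub to the
selected leaf in every feeder tree. This set is feasible. By~\eqref{eq:cost} and
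Lemmas~\ref{lem:tree} and~\ref{lem:value}, it costs $C+Q(a)\le C$.

Conversely, let $R$ be feasible with $\cost(R)\le C$. For a feeder $p$ with head
$h$, let $\psi_p$ be the cost that $R$ pays in its tree, and put
\[
E_p=\psi_p-\Psi_p-B_h\,[h\notin R].
\]
For other ports put $E_p=0$. We always have $E_p\ge-\Psi_p-F_p$. If $p$ is a
feeder with head $h$ and $n_p=1$, then Lemma~\ref{lem:tree} gives
\begin{equation}\label{eq:E}
E_p\ge(F_p-B_h)\,[h\notin R]=\Lambda\,[h\notin R].
\end{equation}
Every hub outside $R$ differs from $s$ and is therefore the head of a feeder.
Hence~\eqref{eq:cost} gives
\begin{equation}\label{eq:main}
0\ge\cost(R)-C\ge\sum_pP_p(1-n_p)+\sum_pE_p-b(R)+\pi(R).
\end{equation}

We show that $n_p=1$ for all $p$. Otherwise, let $p$ be the first exception. If
$n_p\ge2$, then
\[
w(R)\ge\sum_{p'<p}2^{m-p'}+2\cdot2^{m-p}=2^m>q,
\]
which is impossible. Thus $n_p=0$. The ports before $p$ make a nonnegative
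contribution to~\eqref{eq:main}. Its right side is therefore at least
\[
P_p-N\sum_{p'>p}P_{p'}-\sum_{p'\ge p}(F_{p'}+\Psi_{p'})-b(R)=\Lambda-b(R)>0,
\]
a contradiction.

So the row vertices of $R$ define a selection $a$, and all $E_p$ are nonnegative
by~\eqref{eq:E}. Inequality~\eqref{eq:main} now gives $\pi(R)\le b(R)<\Lambda$.
Hence no arc is bad and $b(R)\ge0$. Lemma~\ref{lem:value} yields
$Q(a)\le-b(R)\le0$, and Lemma~\ref{lem:Q} proves the claim.

It remains to bound the numbers. Let $S_p=\Lambda+\sum_{p'\ge p}P_{p'}$, so that
$S_{m+1}=\Lambda$. We have $F_p=O(N^2S_{p+1})$ and
$F_p+\Psi_p=F_pN^{\log_2(r+1)}$. Also $F_{p'}+\Psi_{p'}\le P_{p'}$ for every
$p'$. Since $r$ is fixed, it follows that $S_p\le N^{O(1)}S_{p+1}$. All costs
are therefore at most $\Lambda N^{O(m)}$. By~\eqref{eq:size}, they have
$O(\log^2n)$ bits.

The reduction takes time $2^{O(\mu)}N^{O(1)}$, and $q=2^{3\mu}-1$ depends only
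on $\mu$. Moreover, $\log n=\Theta(\mu+\log N)$, so
\[
n^{o(\sqrt{\log n})}=2^{o((\mu+\log N)^{3/2})}.
\]
Both lower bounds now follow from Lemma~\ref{lem:list}.
\end{proof}

\subsection{Undirected Graphs with Few Nonplanar Edges}

If the root may be joined directly to the hubs, the feeder trees are not needed.
The prices can then be much smaller.

\begin{theorem}[Nearly planar graphs]\label{thm:near}
Consider \TMEC{} with integer costs bounded by $n^{O(1)}$, on graphs that become
planar after deleting at most $\log_2n$ edges at the root. This problem is
W[1]-hard with parameter $q=|T|-k$, and it has no FPTAS unless $\FPTW$. Under
ETH it has no exact algorithm with running time $n^{o(\sqrt{\log n})}$. The same
holds for \TMNC{} on such graphs, with $\Delta=2$ and polynomially bounded
finite costs.
\end{theorem}

\begin{proof}
Use the common construction, without feeder trees, and with the prices
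\[
P_p=\Lambda\bigl((m+1)2^{m-p}-1\bigr).
\]
Join $s$ to every other hub by a symmetric edge that costs more than all
previous edges together. There are fewer than $m\le\log_2n$ such edges. The set
of all hubs is feasible and cuts none of them, so an optimal set $R$ contains
every hub.

Put $C=\sum_hB_h-\sum_pP_p$. By~\eqref{eq:cost}, a feasible set $R$ containing
every hub satisfies
\[
\cost(R)-C=\Lambda\Bigl((m+1)\bigl(q-w(R)\bigr)+\sum_pn_p-m\Bigr)-b(R)+\pi(R).
\]
In particular, $\cost(R_a)=C+Q(a)$.

Suppose that $R$ is optimal and $\cost(R)\le C$. Since $b(R)<\Lambda$, the
integer in the large parentheses is at most $0$. This forces $w(R)=q$ and
$\sum_pn_p\le m$. The only way to write $2^m-1$ as a sum of at most $m$ powers
of two is its binary expansion. Indeed, repeatedly merging two equal powers
leads to that expansion, which has $m$ terms, and each merge removes a term.
Hence every $n_p$ equals $1$, and the row vertices of $R$ define a selection
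$a$. We get $\pi(R)\le b(R)<\Lambda$, so no arc is bad and $b(R)\ge0$.
Lemma~\ref{lem:value} gives $Q(a)\le0$.

Thus $\OPT\le C$ exactly when a circulation exists. The two exact lower bounds
follow as in Theorem~\ref{thm:skew}. All costs are polynomial in $2^m$ and $N$,
and hence in $n$. An FPTAS run with relative error below the reciprocal of the
total cost would therefore find the optimum in polynomial time. Subdividing the
edges gives the statements for \TMNC.
\end{proof}

\section{Conclusion}

We gave limits on both the general and the planar guarantees for threshold
minimum cut. On general graphs, the sparsest-cut theorem of~\cite{OpenAI}
excludes every constant ratio unless $\mathrm P=\mathrm{NP}$, and relaxing the
quota by a constant factor does not help. On planar graphs, ETH excludes exact
algorithms with running time $n^{o(\sqrt{\log n})}$ as soon as the costs may be
slightly skew. It does the same for symmetric costs once the root has $\log_2n$
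nonplanar edges.

The main question we leave open is whether \TMEC{} with exactly symmetric costs
can be solved in polynomial time on planar graphs. By Theorem~\ref{thm:skew},
and unless $\FPTW$, such an algorithm for arbitrary costs would have to use
symmetry in a way that no fixed amount of skew preserves. The inequality after
Lemma~\ref{lem:tree} is one property of this kind. It would also be interesting
to know whether the exponent $\sqrt{\log n}$ is optimal, and whether
Theorem~\ref{thm:skew} holds with polynomially bounded costs.

\end{document}
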